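\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Lo}{\Lambda_\circ}
\allowdisplaybreaks

\begin{document}
\title{Asymptotically minimax estimators for\\ multivariate allometric regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\\
In the multivariate allometric regression model, the mean response moves along the first principal eigenvector of the error covariance matrix, so the regression and residual sum-of-squares matrices both carry information on this vector.
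This paper determines how accurately it can be estimated.
For an explicit function $\rho$ of the eigenvalues, the signal strength, and the degrees of freedom, every estimator is shown to have maximal mean squared error at least $\rho/(1+6\rho)$.
A weighted sum of the two matrices, with a weight found by one-dimensional convex minimization, gives an estimator that attains this bound up to an absolute constant.
A second estimator, also computed from the data alone, has mean squared error at most $(1+o(1))\rho$ whenever $\rho\to0$ and the sample size diverges.
No condition is placed on the number of response variables, the sizes of the eigenvalue gaps, or the signal strength.
Necessary and sufficient conditions for consistency follow in weak identifiability regimes and in ``large $p$, large $n$'' regimes.
\vspace{3mm}\\
{\bf Keywords}: minimax risk, multivariate regression model, principal component analysis, sum-of-squares matrix, weak identifiability.
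\vspace{3mm}\\
{\bf Mathematics Subject Classification}: 62H25, 62J05, 62C20

\section{Introduction}

Reduced rank regression estimates a direction from the fitted values, whereas principal component analysis estimates a direction from the covariance structure.
In the multivariate allometric regression model of Tarpey and Ivey (2006) the two directions agree, which raises the question of how the two kinds of information should be combined.
We answer this question by giving a lower bound for the mean squared error of all estimators and constructing estimators that attain it.

The model for an $n\times p$ response matrix is
\begin{equation}\label{model}
Y=1_n\mu'+X\alpha\gamma_1'+E,\qquad {\rm vec}(E)\sim\mathcal N_{np}(0,\Sigma\otimes I_n),\qquad \Sigma=\Gamma\Lambda\Gamma'.
\end{equation}
Here $X$ is a known $n\times q$ matrix of rank $q$ with $X'1_n=0$, the matrix $\Gamma=(\gamma_1,\dots,\gamma_p)$ is orthogonal, and $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$ with $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$.
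The parameters $\mu$, $\alpha$, and $\Sigma$ are unknown.
Throughout, $p\ge2$, $n\ge4$, and $1\le q\le n-2$.
An estimator $\hat\gamma$ of $\gamma_1$ is assessed by
\[
\MSE(\hat\gamma)=\E\bigl[\min\{\|\hat\gamma-\gamma_1\|^2,\|\hat\gamma+\gamma_1\|^2\}\bigr].
\]

Tsukuda and Matsuura (2024) introduced the first principal eigenvector $\hat\gamma_1(w)$ of a weighted sum of the regression and residual sum-of-squares matrices.
Their main theorem is a non-asymptotic upper bound for its mean squared error.
From it they derived a weight $w^*$, which depends on unknown parameters, and sufficient conditions for consistency.
Tsukuda and Matsuura (2026) obtained the asymptotic distribution and mean squared error of $\hat\gamma_1(w)$ for fixed $p$, $q$, and $w$.
They left the optimality of a data-dependent weight for future work (their Remark 4).

Related weighting problems have been solved for spiked models with isotropic noise when the dimension and sample sizes are proportional; see Hong et al.\ (2023) and Baharav et al.\ (2025).
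In our setting, isotropic noise corresponds to $\lambda_2=\dots=\lambda_p$.
For a single sample covariance matrix, eigenvector errors under effective rank or relative rank conditions were studied by Koltchinskii and Lounici (2017) and Jirak and Wahl (2023).
Dinh et al.\ (2026) allowed vanishing gaps within a leading block of bounded size.
Wahl (2021, 2022) proved lower bounds for principal component analysis with a prescribed spectrum.

This paper shows that estimation in \eqref{model} is governed by
\begin{equation}\label{rho}
\rho=\sum_{j=2}^p\lambda_j\left[\frac{\{c+q(\lambda_1-\lambda_j)\}^2}{c+q\lambda_1}+\frac{(n-1-q)(\lambda_1-\lambda_j)^2}{\lambda_1}\right]^{-1},\qquad c=\|X\alpha\|^2.
\end{equation}
Put $\eta=\rho+1/(n-1)$, and let $\mathcal P$ be the set of all $(\mu,\alpha,\Gamma)$ for given $X$, $\Lambda$, and $c$.
We construct an estimator $\tilde\gamma_1$, using neither $\Lambda$ nor $c$, such that
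\begin{equation}\label{main}
\frac{\rho}{1+6\rho}\le\inf_{\hat\gamma}\sup_{\mathcal P}\MSE(\hat\gamma)\le\sup_{\mathcal P}\MSE(\tilde\gamma_1)\le(1+C\eta^{1/64})\rho .
\end{equation}
Here and below, $C$ denotes an absolute constant whose value may change from line to line.
We also give a simple data-driven weight $\hat w_0$ with $\MSE(\hat\gamma_1(\hat w_0))\le(2+C\eta^{1/8})\rho$.

The quantity $\rho$ is at most one eighth of the bound of Tsukuda and Matsuura (2024) for every $w$, and it can tend to zero while $\hat\gamma_1(w^*)$ becomes orthogonal to $\gamma_1$.
In the classical large sample regime with $\alpha\ne0$, the estimator $\tilde\gamma_1$ is strictly better than $\hat\gamma_1(w)$ for every fixed $w$ unless $\lambda_2=\dots=\lambda_p$.

Section~\ref{sec:low} proves the lower bound.
Sections~\ref{sec:w} and~\ref{sec:eff} treat the two estimators, and Sections~\ref{sec:weak} and~\ref{sec:large} discuss consistency.

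\section{Conventional estimators and a lower bound}\label{sec:low}

Write $N=n-1$, $n_1=q$, $n_2=N-q$, and
\[
s_1=c+n_1\lambda_1,\qquad s_2=n_2\lambda_1,\qquad g_{kj}=\frac{s_k-n_k\lambda_j}{\sqrt{s_k}},\qquad g_j=g_{1j}+g_{2j}
\]
for $k=1,2$ and $j=2,\dots,p$.
Then $0<g_{kj}\le\sqrt{s_k}$, and
\begin{equation}\label{rhog}
\rho=\sum_{j=2}^p\frac{\lambda_j}{g_{1j}^2+g_{2j}^2},\qquad \rho\le\rho_0:=\sum_{j=2}^p\frac{2\lambda_j}{g_j^2}\le2\rho .
\end{equation}
Let the columns of $Q_1$ be an orthonormal basis of the column space of $X$, and let those of $Q_2$ be an orthonormal basis of the orthogonal complement of the column space of $(1_n,X)$.
The regression and residual sum-of-squares matrices are $S_R=Y'Q_1Q_1'Y$ and $S_E=Y'Q_2Q_2'Y$.
With $Z_k=Q_k'Y\Gamma$ and $\Lo=\diag(\lambda_2,\dots,\lambda_p)$, we have the canonical form
\begin{equation}\label{canon}
Z=\begin{pmatrix}Z_1\\Z_2\end{pmatrix}=\begin{pmatrix}u_1&G_1\Lo^{1/2}\\u_2&G_2\Lo^{1/2}\end{pmatrix}=(u,\,G\Lo^{1/2}).
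\end{equation}
Here $u_1\sim\mathcal N_{n_1}(\vartheta,\lambda_1I)$ with $\vartheta=Q_1'X\alpha$, $u_2\sim\mathcal N_{n_2}(0,\lambda_1I)$, and $G$ has independent standard normal entries.
These three are independent, $\|\vartheta\|^2=c$, and $\E\|u_k\|^2=s_k$.

The estimator $\hat\gamma_1(w)$ is a unit first principal eigenvector of $S(w)=(1-w)S_R+wS_E$.
Theorems 3.3 and 3.4 of Tsukuda and Matsuura (2024) state that, for $0\le w\le1$,
\[
\MSE(\hat\gamma_1(w))\le U(w):=\frac{8a\{n_1(1-w)^2+n_2w^2\}+16bc(1-w)^2}{[d\{n_1(1-w)+n_2w\}+c(1-w)]^2},
\]
and that $U$ is minimized at $w^*=(adq+2bcd)/(2adq+2bcd+ac)$.
Here $a=\tr(\Sigma^2)+(\tr\Sigma)^2$, $b=\lambda_1+\tr\Sigma$, and $d=\lambda_1-\lambda_2$.
The Cauchy--Schwarz inequality for the vectors $(g_{1j},g_{2j})$ and $((1-w)\sqrt{s_1},w\sqrt{s_2})$, together with $a\ge\lambda_1\tr\Sigma$ and $b\ge\tr\Sigma$, gives
\begin{equation}\label{compare}
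\rho\le\sum_{j=2}^p\frac{\lambda_j\{(1-w)^2s_1+w^2s_2\}}{[(\lambda_1-\lambda_j)\{n_1(1-w)+n_2w\}+c(1-w)]^2}\le\frac{U(w)}8 .
\end{equation}

Before proving that $\rho$ is a lower bound, we record some facts on the noncentral chi-squared distribution.

\begin{lemma}\label{lem:chi}
Let $v\sim\mathcal N_m(\vartheta,I_m)$ and $s=m+\|\vartheta\|^2$.
Then $\Prob(\|v\|^2\le\epsilon m)\le(e\epsilon)^{m/2}$ for $\epsilon>0$.
If $m\ge3$, then
\[
\E\|v\|^{-2}\le\frac{m}{(m-2)s},\qquad \E\|v\|^{-5/2}\le Cs^{-5/4}.
\]
\end{lemma}

\begin{proof}
For $t\ge0$, the inequality $e^{-x}\le(1+2x/m)^{-m/2}$ gives
\[
\E e^{-t\|v\|^2}=(1+2t)^{-m/2}e^{-t\|\vartheta\|^2/(1+2t)}\le(1+2st/m)^{-m/2}.
\]
Markov's inequality with $t=1/(2\epsilon)$ yields the first claim.
Integration over $t>0$ yields the second.
For the third, bound the right-hand side by $(1+2st/3)^{-3/2}$ and integrate against $t^{1/4}\,dt$.
\end{proof}

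The next proof uses the van Trees argument on the orthogonal group developed by Wahl (2021, 2022).
We add a treatment of the unknown $\alpha$ and $\mu$.

\begin{theorem}\label{thm:low}
Every estimator $\hat\gamma$, even one that uses $\Lambda$ and $c$, satisfies
\[
\sup_{\mathcal P}\MSE(\hat\gamma)\ge\frac{\rho}{1+6\rho}.
\]
\end{theorem}

\begin{proof}
Rescale so that $\lambda_1=1$.
Draw $\Gamma$ from the Haar measure and, independently, $\vartheta$ uniformly from the sphere of radius $\sqrt c$.
Given these, draw $\mu$ from $\mathcal N_p(0,(I_p-\Sigma)/n)$.
The sample mean is then $\mathcal N_p(0,I_p/n)$ and independent of $(\Gamma,Z)$.
Conditioning on it, we may regard $\hat\gamma$ as a function of $D=Z\Gamma'$.
The loss is at least the squared sine of the angle between $\hat\gamma$ and $\gamma_1$.
So we may assume $\|\hat\gamma\|=1$ and bound $\ell=\E[1-\zeta_1^2]$ from below, where $\zeta_j=\hat\gamma'\gamma_j$.

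First, we bound $J=\E\|\nabla\log f_1(u_1)\|^2$, where $f_1$ is the marginal density of $u_1$.
The Hessian of $-\log f_1$ equals $I_q-{\rm Cov}(\vartheta\mid u_1)\preceq I_q$, and $J$ is its expected trace.
Hence $J\le q$.
Suppose that $q\ge3$, and write $-\nabla\log f_1(u_1)=\psi(r)u_1/r$ with $r=\|u_1\|$.
The Hessian has the eigenvalue $\psi'(r)\le1$ in the radial direction and $\psi(r)/r$ in the other $q-1$ directions.
Integration by parts against the field $u_1/r^2$ and Lemma~\ref{lem:chi} give
\[
\E[\psi(r)/r]=(q-2)\E r^{-2}\le q/s_1.
\]
Thus $J\le2+q^2/s_1$ for every $q\ge1$.

Next, let $f$ and $f_u$ be the marginal densities of $Z$ and $u$.
The pair $(D,\Gamma)$ has density $f(D\Gamma)$ with respect to the product of the Lebesgue and Haar measures.
The integral of $\zeta_1\zeta_jf(D\Gamma)$ is unchanged when $(\gamma_1,\gamma_j)$ is replaced by $(\gamma_1\cos t+\gamma_j\sin t,\gamma_j\cos t-\gamma_1\sin t)$.
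We may differentiate under the integral because $f$ is a Gaussian mixture with bounded means.
At $t=0$ this gives
\[
\E[\zeta_1^2-\zeta_j^2]=\E[\zeta_1\zeta_jT_j],\qquad T_j=Z_{(j)}'\{\nabla\log f_u(u)+u/\lambda_j\},
\]
where $Z_{(j)}$ is the $j$th column of $Z$.
Put $\mathcal I_j=(g_{1j}^2+g_{2j}^2)/\lambda_j$, so that $\mathcal I_j\ge1/\rho$.
Then
\[
\E T_j^2=\lambda_j(J+n_2)-2N+\frac{s_1+s_2}{\lambda_j}\le\mathcal I_j+2\le(1+2\rho)\mathcal I_j.
\]

Finally, the claim is trivial if $\ell>1/2$.
Otherwise $\E[\zeta_1^2-\zeta_j^2]\ge1-2\ell\ge0$, and the Cauchy--Schwarz inequality gives
\[
\ell\ge\sum_{j=2}^p\E[\zeta_1^2\zeta_j^2]\ge\sum_{j=2}^p\frac{(1-2\ell)^2}{(1+2\rho)\mathcal I_j}\ge\frac{(1-4\ell)\rho}{1+2\rho}.
\]
Solving for $\ell$ proves the theorem.
\end{proof}

\section{Estimators based on data-driven weights of $S_R$ and $S_E$}\label{sec:w}

We propose the weight
\[
\hat w_0\in\mathop{\rm argmin}_{0<w<1}\frac{\lambda_{\max}(S(w))}{w(1-w)}.
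\]
For use in Section~\ref{sec:eff}, we embed it in a family.
For $|\tau|\le1/2$, put $\omega_1=1+\tau$ and $\omega_2=1-\tau$, and let $\hat w_\tau$ minimize
\begin{equation}\label{crit}
\left(\frac{\omega_1^2}{1-w}+\frac{\omega_2^2}{w}\right)\lambda_{\max}(S(w)),\qquad 0<w<1.
\end{equation}
The following lemma describes the resulting eigenvector.

\begin{lemma}\label{lem:var}
Almost surely, $\hat w_\tau$ exists and $S(\hat w_\tau)$ has a unit first principal eigenvector $v$ with
\begin{equation}\label{bal}
(1-\hat w_\tau)\sqrt{v'S_Rv}/\omega_1=\hat w_\tau\sqrt{v'S_Ev}/\omega_2.
\end{equation}
Every such $v$ maximizes $\Phi(v)=\omega_1\sqrt{v'S_Rv}+\omega_2\sqrt{v'S_Ev}$ on the unit sphere.
\end{lemma}

\begin{proof}
With $t=w/(1-w)$, the criterion \eqref{crit} is the largest eigenvalue of
\[
(\omega_1^2+\omega_2^2/t)S_R+(\omega_2^2+\omega_1^2t)S_E.
\]
It is convex in $t$, and it diverges at $0$ and $\infty$ because $S_R,S_E\ne0$ almost surely.
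So a minimizer exists.
Its right and left derivatives are the maximum and minimum of $\omega_1^2v'S_Ev-\omega_2^2v'S_Rv/t^2$ over unit first principal eigenvectors $v$.
At a minimizer the maximum is nonnegative and the minimum is nonpositive.
These eigenvectors form a connected set up to sign, so the expression vanishes at one of them, which is \eqref{bal}.
By the Cauchy--Schwarz inequality, $\Phi(v)^2$ is at most \eqref{crit} for all unit $v$.
At $w=\hat w_\tau$, equality holds for a first principal eigenvector satisfying \eqref{bal}.
\end{proof}

We write $\hat v_\tau=\hat\gamma_1(\hat w_\tau)$ for any measurable choice of such a vector.
If the largest eigenvalue is simple, \eqref{bal} holds automatically.

The second preparation is a dimension-free approximation of a random inverse matrix.
It has to be uniform in a parameter $\theta\in[-1,1]^2$, because the weight is random.
Let $\mathcal H$ be the Sobolev space $W^{2,2}$ on this square.
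It is a Hilbert space in which $\sup|f|\le C\|f\|_{\mathcal H}$ and $\|fg\|_{\mathcal H}\le C\|f\|_{\mathcal H}\|g\|_{\mathcal H}$ (Adams and Fournier, 2003, Chapter 4).
For a matrix $A$ with entries in $\mathcal H$, put $|A|=(\sum_{i,j}\|A_{ij}\|_{\mathcal H}^2)^{1/2}$.
The Cauchy--Schwarz inequality gives, in all dimensions,
\begin{equation}\label{alg}
\sup_\theta\|A(\theta)\|_{\rm F}\le C|A|,\qquad |AB|\le C|A||B|,\qquad\|\tr(AB)\|_{\mathcal H}\le C|A||B|.
\end{equation}
Partition square matrices of order $N+p-1$ into blocks of sizes $N$ and $p-1$, and define
\[
\Xi=\begin{pmatrix}0&G\\G'&0\end{pmatrix},\qquad
\mathcal S[A]=\begin{pmatrix}(\tr A_{22})I&A_{12}\\A_{21}&(\tr A_{11})I\end{pmatrix}.
\]
The proof below follows the inverse matrix along a Brownian path.
This is the method of characteristics from random matrix theory; see, e.g., von Soosten and Warzel (2019).
The probability space is enlarged by independent Brownian bridges for this purpose.

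\begin{lemma}\label{lem:res}
Let $N\ge1$ be arbitrary, and let $M_0(\theta)$ be nonrandom, smooth, block diagonal, and positive definite on $[-1,1]^2$.
Let $L$ be a constant matrix that contains $I_{N+p-1}$ as a block of rows and satisfies $|LM_0|\le C_0$.
For $0<\ep\le1$, put
\[
H=M_0^{-1}+\ep^2\mathcal S[M_0]-\ep\Xi .
\]
There is an event $\mathcal E$ on which $H(\theta)$ is positive definite for all $\theta$, such that
\[
\Prob(\mathcal E^c)\le C_1\ep^{80},\qquad\E[\chi_1^{80}1_{\mathcal E}]\le C_1\ep^{80},\qquad\E[\chi_2^21_{\mathcal E}]\le C_1\ep^4.
\]
Here $\Delta=H^{-1}-M_0$, $\chi_1=|L\Delta L'|$, $\chi_2=|L(\Delta-\ep M_0\Xi M_0)L'|$, and $C_1$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Introduce the Hilbert norm
\[
\|A\|_*^2=|LAL'|^2+\|\tr A_{11}\|_{\mathcal H}^2+\|\tr A_{22}\|_{\mathcal H}^2.
\]
Since $L$ contains the identity, $|A|\le|LA|\le\|A\|_*$.
Let $T_{ij}=e_ie_j'+e_je_i'$ for $i\le N<j$, where the $e_i$ are coordinate vectors.
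For symmetric $A$, $B$, and $D$ we have $\sum_{i,j}T_{ij}AT_{ij}=\mathcal S[A]$ and
\begin{equation}\label{two}
\sum_{i,j}\|AT_{ij}B\|_*^2\le C|LA|^2|LB|^2,\qquad\|A\mathcal S[D]B\|_*\le C|LA||LB|\,\|D\|_*.
\end{equation}
To see the first bound, sum $|LAe_ie_j'BL'|^2\le C|LAe_i|^2|LBe_j|^2$ over $i$ and $j$.
For the trace terms, let $P_k$ project on the $k$th block.
Then $\tr(P_kAT_{ij}B)$ is the sum of the $(i,j)$ and $(j,i)$ entries of $BP_kA$, and $|BP_kA|\le C|A||B|$.
The second bound follows from \eqref{alg}, because $\mathcal S[D]$ is the sum of $(\tr D_{22})P_1$, $(\tr D_{11})P_2$, and the off-diagonal blocks of $D$.

Write $\Xi=\Xi_1$, where $\Xi_t=\sum_{i,j}B_{ij}(t)T_{ij}$ with independent standard Brownian motions $B_{ij}$.
Put
\[
H_t=M_0^{-1}+t\ep^2\mathcal S[M_0]-\ep\Xi_t,\qquad M_t=H_t^{-1},\qquad\Delta_t=M_t-M_0.
\]
Let $\varsigma$ be the first $t\le1$ with $\|\Delta_t\|_*=1$, and let $\varsigma=1$ if there is none.
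By \eqref{alg}, $\|\Delta_t\|_*$ diverges as $t$ approaches the first time at which some $H_t(\theta)$ is singular.
Hence $H_t(\theta)$ is positive definite for all $\theta$ and all $t\le\varsigma$.
For these $t$ we have $|LM_t|\le C_0+1$, and It\^o's formula gives
\begin{equation}\label{ito}
\Delta_t=\ep\int_0^tM_s\,d\Xi_s\,M_s+\ep^2\int_0^tM_s\mathcal S[\Delta_s]M_s\,ds .
\end{equation}

In the rest of this proof, constants may depend on $C_0$.
By \eqref{two}, the last term in \eqref{ito} has norm at most $C\ep^2$, and the martingale term has quadratic variation at most $C\ep^2$.
For a continuous martingale $\mathcal M$ in a Hilbert space with $\mathcal M_0=0$, the Burkholder--Davis--Gundy inequality states that $\E\sup_t\|\mathcal M_t\|^m\le C_m\E[\mathcal M]_\infty^{m/2}$, where $C_m$ depends only on $m$ (Marinelli and R\"ockner, 2016).
Therefore
\[
\E\sup_{t\le\varsigma}\|\Delta_t\|_*^{80}\le C\ep^{80}.
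\]
Take $\mathcal E=\{\|\Delta_\varsigma\|_*<1\}$, on which $\varsigma=1$.
The first two assertions follow.
Finally,
\[
\Delta_\varsigma-\ep M_0\Xi_\varsigma M_0=\ep\int_0^\varsigma(\Delta_s\,d\Xi_s\,M_s+M_0\,d\Xi_s\,\Delta_s)+\ep^2\int_0^\varsigma M_s\mathcal S[\Delta_s]M_s\,ds.
\]
By the It\^o isometry and \eqref{two}, its squared norm has expectation at most $C\ep^4$.
\end{proof}

We now expand the estimator.
Define $(\xi_{k2},\dots,\xi_{kp})'=\Lo^{1/2}G_k'u_k/\|u_k\|$ for $k=1,2$.
The variables $\xi_{kj}\sim\mathcal N(0,\lambda_j)$ are independent of each other and of $u$.
Put
\begin{equation}\label{lin}
x_\tau=\sum_{j=2}^p\frac{\omega_1\xi_{1j}+\omega_2\xi_{2j}}{\omega_1g_{1j}+\omega_2g_{2j}}\,\gamma_j .
\end{equation}
Let $\Pi(v)=v/\|v\|$, with $\Pi(0)$ any unit vector.
The inequality $\|\Pi(v)-\Pi(y)\|\le2\|v-y\|/\|y\|$ with $y=\gamma_1+x$ shows that
\begin{equation}\label{norm}
\|\Pi(v)-\gamma_1-x\|\le2\|v-\gamma_1-x\|+\|x\|^2/2\qquad\text{whenever }x'\gamma_1=0.
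\end{equation}

\begin{theorem}\label{thm:exp}
Let $|\tau|\le1/2$, and choose the sign of $\hat v_\tau$ so that $\hat v_\tau'\gamma_1\ge0$.
Then
\[
\E\|\hat v_\tau-\gamma_1-x_\tau\|^2\le C\rho\,\eta^{1/4}.
\]
\end{theorem}

\begin{proof}
Rescale and rotate so that $\lambda_1=1$ and $\Gamma=I_p$.
We identify vectors orthogonal to $\gamma_1$ with their last $p-1$ coordinates.
Write $\hat v=\hat v_\tau$ and $\mathcal R=\|\hat v-\gamma_1-x_\tau\|$, and put
\[
\ep=\eta^{1/8},\qquad r_k=\|u_k\|,\qquad g_*=\min_jg_j=g_{12}+g_{22},\qquad V^2=\sum_{j=2}^p\frac{\xi_{1j}^2+\xi_{2j}^2}{g_j^2}.
\]
Then $\|x_\tau\|\le CV$, $\E V^4\le C\rho^2$, and $V$ is independent of $u$.
We must show that $\E\mathcal R^2\le C\rho\ep^2$.
This is clear if $\rho>1$, so assume $\rho\le1$.

\smallskip\noindent{\it Step 1: events of small probability.}
Lemma~\ref{lem:var} and the triangle inequality give
\[
\Phi(\gamma_1)\le\Phi(\hat v)\le(\hat v'\gamma_1)\Phi(\gamma_1)+2\|G\Lo^{1/2}\|_{\rm F}\|\hat v-\gamma_1\|.
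\]
Since $1-\hat v'\gamma_1=\|\hat v-\gamma_1\|^2/2$ and $\Phi(\gamma_1)\ge\|u\|/2$, we get $\|\hat v-\gamma_1\|\le8\|G\Lo^{1/2}\|_{\rm F}/\|u\|$.
Also, $\tr\Lo\le\rho(s_1+s_2)$ by \eqref{rhog}.
Independence of $G$ and $u$, and Lemma~\ref{lem:chi} with $m=N\ge3$, now yield
\[
(\E\mathcal R^{5/2})^{4/5}\le C\min\{1,N\rho\}\le C\rho/\eta .
\]
This proves the theorem when $\eta$ exceeds any given absolute constant, so we assume from now on that $\ep$ is sufficiently small.
By H\"older's inequality, an event of probability at most $C\ep^{80}=C\eta^{10}$ contributes at most $C\rho\eta$ to $\E\mathcal R^2$.
We call such events negligible.

We have $g_*^2\ge\lambda_2/\rho$ by \eqref{rhog}, and $g_*^2\ge N(1-\lambda_2)^2$ because $s_k\ge n_k$.
Distinguishing $\lambda_2\ge1/2$ from $\lambda_2<1/2$ gives
\begin{equation}\label{gstar}
g_*\ge\ep^{-4}/2.
\end{equation}
The function $r_k$ of $u_k$ is $1$-Lipschitz, so its variance is at most $1$ and $|\E r_k-\sqrt{s_k}|\le1$.
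By Gaussian concentration, the complement of
\[
\mathcal U=\{|r_k-\sqrt{s_k}|\le\ep^{-1}\text{ for }k=1,2\}
\]
is negligible.
Let $\mathcal B_k=\{r_k<\ep^2\sqrt{n_k}\}$.
By Lemma~\ref{lem:chi}, $\Prob(\mathcal B_k)\le C\ep^2$, and $\mathcal B_k$ is negligible if $n_k\ge40$.
Put $D_{kj}=r_k-n_k\lambda_j/r_k$.
On $\mathcal U\setminus\mathcal B_k$,
\begin{equation}\label{Dg}
|D_{kj}-g_{kj}|=|r_k-\sqrt{s_k}|\left(1+\frac{n_k\lambda_j}{r_k\sqrt{s_k}}\right)\le2\ep^{-3}\le4\ep g_*.
\end{equation}

\smallskip\noindent{\it Step 2: a family of candidate vectors.}
In Steps 2 and 3 we condition on a value of $u$ in $\mathcal U\setminus(\mathcal B_1\cup\mathcal B_2)$.
Let $r=r_1+r_2$, and define affine functions of $\theta\in[-1,1]^2$ by
\begin{gather*}
o_1=\omega_1(1+\theta_2/2),\qquad o_2=\omega_2(1-\theta_2/2),\\
\nu=\sum_ko_kr_k+\frac{\theta_1g_*}{16},\qquad h_j=\sum_ko_kD_{kj}+\frac{\theta_1g_*}{16}.
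\end{gather*}
We have $1/4\le o_k\le9/4$, and \eqref{Dg} implies $g_*\le2r$.
Using \eqref{Dg} again,
\begin{equation}\label{sizes}
r/8\le\nu\le3r,\qquad g_j/8\le h_j\le3g_j .
\end{equation}
Set
\[
K_0=\diag\Bigl(\frac{o_1}{r_1\nu}I_{n_1},\frac{o_2}{r_2\nu}I_{n_2}\Bigr),\qquad R_0=\diag\Bigl(\frac{\lambda_j\nu}{h_j}\Bigr)_{j=2}^p,\qquad \Omega=K_0^{-1}+(\tr R_0)I_N.
\]
Thus $\Omega=\diag(z_1I_{n_1},z_2I_{n_2})$ with $z_1,z_2>0$.
Since $h_j/\nu=1-\lambda_j\tr K_0$, we also have $R_0^{-1}+(\tr K_0)I=\Lo^{-1}$.

An affine function on the square that lies between two positive absolute constants has bounded gradient.
It and its reciprocal therefore have bounded $\mathcal H$-norms.
This applies to $o_k$, $\nu/r$, and $h_j/g_j$, and gives
\begin{equation}\label{norms}
|K_0|\le\frac C{\ep^2r},\qquad|K_0u|\le\frac Cr,\qquad|R_0|\le|\Lo^{-1/2}R_0|\le Cr\sqrt\rho\le Cr\ep^4.
\end{equation}
Let $\sigma_1=1/(\ep^2r)$ and $\sigma_2=\ep^4r$, so that $\sigma_1\sigma_2=\ep^2$.
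We apply Lemma~\ref{lem:res} with $M_0=\diag(K_0/\sigma_1,R_0/\sigma_2)$ and with $L$ formed by stacking
\[
I_{N+p-1},\qquad\ep^{-2}(u',0),\qquad\ep^4\rho^{-1/2}(0,\Lo^{-1/2}).
\]
By \eqref{norms}, $|LM_0|\le C$.
With $P=\diag(\sqrt{\sigma_1}I_N,\sqrt{\sigma_2}I_{p-1})$, the matrix in the lemma is
\[
H=PAP,\qquad A=\begin{pmatrix}\Omega&-G\\-G'&\Lo^{-1}\end{pmatrix}.
\]
On $\mathcal E$, the matrix $A$ is positive definite and $A^{-1}=\diag(K_0,R_0)+P\Delta P$.
Define $y(\theta)=(y_1',y_2')'$, partitioned like $u$, and $x(\theta)$ by
\[
\begin{pmatrix}y\\ \Lo^{1/2}x\end{pmatrix}=A^{-1}\begin{pmatrix}u\\0\end{pmatrix}.
\]
The candidate vector is $v=(1,x')'$.
It satisfies
\begin{equation}\label{sys}
Zv=\Omega y,\qquad Z'y=(u'y,\,x')'.
\end{equation}
Moreover, $y-K_0u=\sigma_1\Delta_{11}u$ and $x=\ep\Lo^{-1/2}\Delta_{21}u$.
Reading off the corresponding submatrices in $\chi_1$ and $\chi_2$, we obtain, uniformly in $\theta$,
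\begin{gather}
\|y-K_0u\|\le C\chi_1/r,\qquad|u'y-u'K_0u|\le C\ep^2\chi_1/r,\label{yb}\\
\|x\|\le C\sqrt\rho\,\chi_1/\ep,\qquad\|x-x^\circ\|\le C\sqrt\rho\,\chi_2/\ep .\label{xb}
\end{gather}
Here $x^\circ=\Lo^{-1/2}R_0G'K_0u$ has coordinates $(o_1\xi_{1j}+o_2\xi_{2j})/h_j$.
By \eqref{Dg}, $h_j$ differs from $\omega_1g_{1j}+\omega_2g_{2j}$ by at most $C(\|\theta\|+\ep)g_j$.
Together with \eqref{sizes}, this gives
\begin{equation}\label{xo}
\|x^\circ(\theta)-x_\tau\|\le C(\|\theta\|+\ep)V.
\end{equation}

\smallskip\noindent{\it Step 3: identification of the estimator.}
On $\mathcal E$, consider the continuous map
\[
F(\theta)=\left(\frac{16\nu}{g_*}(1-u'y),\ \nu\Bigl(\frac{\|y_1\|}{\omega_1}-\frac{\|y_2\|}{\omega_2}\Bigr)\right).
\]
If $y$ is replaced by $K_0u$, the right-hand side equals $\theta$.
So \eqref{yb} and \eqref{gstar} give $\|F(\theta)-\theta\|\le C_2\chi_1$ for an absolute constant $C_2\ge1$.
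The event $\mathcal E_0=\mathcal E\cap\{C_2\chi_1\le1\}$ fails with conditional probability at most $C\ep^{80}$.
On $\mathcal E_0$, the map $\theta\mapsto\theta-F(\theta)$ sends the square into itself.
By Brouwer's fixed point theorem there is $\hat\theta$ with $F(\hat\theta)=0$, and necessarily $\|\hat\theta\|\le C_2\chi_1$.

Evaluate all functions at $\hat\theta$.
As $u'y=1$, \eqref{sys} gives $Z'\Omega^{-1}Zv=v$.
As $A$ is positive definite, the lower right principal submatrix $\Lo^{1/2}G'\Omega^{-1}G\Lo^{1/2}$ of $Z'\Omega^{-1}Z$ has all its eigenvalues below $1$.
By interlacing, $1$ is the largest eigenvalue of $Z'\Omega^{-1}Z$ and is simple.
Every unit vector $v_1$ therefore satisfies
\[
\Phi(v_1)^2\le\Bigl(\sum_k\omega_k^2z_k\Bigr)\Bigl(\sum_k\|Z_kv_1\|^2/z_k\Bigr)\le\sum_k\omega_k^2z_k,
\]
and the second inequality is an equality exactly at $v_1=\pm\Pi(v)$.
At these vectors the first is also an equality, because $\|Z_kv\|=z_k\|y_k\|$ and $\|y_1\|/\omega_1=\|y_2\|/\omega_2$.
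Hence $\pm\Pi(v)$ are the only maximizers of $\Phi$, and $\hat v=\Pi(v)$.
By \eqref{norm}, \eqref{xb}, and \eqref{xo},
\[
\mathcal R\le C\{\sqrt\rho\,\chi_2/\ep+(\chi_1+\ep)V+V^2\}\qquad\text{on }\mathcal E_0.
\]
Lemma~\ref{lem:res}, the Cauchy--Schwarz inequality, and $\rho\le\ep^8$ give $\E[\mathcal R^21_{\mathcal E_0}\mid u]\le C\rho\ep^2$.

\smallskip\noindent{\it Step 4: the event $\mathcal U\cap\mathcal B_k$ with $n_k<40$.}
Condition on a value of $u$ in this event, and let $i=3-k$ be the other block.
By \eqref{gstar}, $g_{kj}\le\sqrt{s_k}\le2/\ep\le4\ep^3g_*$.
Hence $g_{ij}\ge g_j/2$, $\sqrt{s_i}\ge g_*/2$, and $r_i\ge\sqrt{s_i}/2\ge\sqrt{n_i}/2$.
In particular, \eqref{Dg} holds for block $i$, and $g_*\le4r_i$.

Repeat Step 2 with block $k$ deleted, $o_i=1$, and $r=r_i$, keeping $\rho$, $\ep$, $g_j$, and $g_*$ unchanged.
The inequalities just noted give \eqref{sizes}, and so \eqref{norms}--\eqref{xb} remain valid.
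The first coordinate of $F$ has a zero by the intermediate value theorem.
This holds on an event $\mathcal E_0\subset\{\chi_1\le1\}$ that is conditionally independent of $G_k$ and fails with conditional probability at most $C\ep^{80}$.
At this zero, the interlacing argument of Step 3 shows that
\[
z:=z_i=\lambda_{\max}(Z_i'Z_i),\qquad W:=\Lo^{1/2}G_i'G_i\Lo^{1/2}\prec zI,
\]
and $z\ge r\nu\ge r^2/8$.
By \eqref{sys}, $x=(zI-W)^{-1}\Lo^{1/2}G_i'u_i$.
The lower right block of $A^{-1}$ is
\[
z\Lo^{1/2}(zI-W)^{-1}\Lo^{1/2}=R_0+\sigma_2\Delta_{22}.
\]
Multiply on the left by $\Lo^{-1/2}$.
By \eqref{norms} and $\chi_1\le1$, the result has Frobenius norm at most $Cr\sqrt\rho$, so
\begin{equation}\label{small}
\sqrt z\,\|(zI-W)^{-1}\Lo^{1/2}\|_{\rm F}\le C\sqrt\rho .
\end{equation}

Now $\hat v$ is a first principal eigenvector of $Z_i'Z_i+tZ_k'Z_k$, where $t>0$ is the ratio of the two weights.
Its eigenvalue $\hat z$ is at least $z$, and \eqref{bal} gives $t\|Z_k\hat v\|\le3\|Z_i\hat v\|\le3\sqrt z$.
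The last $p-1$ coordinates $\hat x$ of $\hat v$ satisfy
\[
(\hat zI-W)\hat x=(\hat v'\gamma_1)\Lo^{1/2}G_i'u_i+\Lo^{1/2}G_k'(tZ_k\hat v).
\]
Since $\hat z\ge z>\lambda_{\max}(W)$, it follows that
\[
\|\hat x\|\le\|x\|+3\sqrt z\,\|(zI-W)^{-1}\Lo^{1/2}G_k'\|_{\rm F}.
\]
By \eqref{xb}, \eqref{small}, and independence, $\E[\|\hat x\|^21_{\mathcal E_0}\mid u]\le C(1+n_k)\rho\le C\rho$.
As $\mathcal R\le\sqrt2\|\hat x\|+CV$, this case contributes at most $C\rho\,\Prob(\mathcal B_k)\le C\rho\ep^2$.

All outcomes not covered by Steps 3 and 4 lie in a negligible event, so the theorem is proved.
\end{proof}

The expansion gives the mean squared error for the weight $\hat w_0$.

\begin{theorem}\label{thm:w}
With $\rho_0\in[\rho,2\rho]$ as in \eqref{rhog},
\[
|\MSE(\hat\gamma_1(\hat w_0))-\rho_0|\le C\eta^{1/8}\rho .
\]
In particular, $\MSE(\hat\gamma_1(\hat w_0))\le C\min\{1,\rho\}$, which matches Theorem~\ref{thm:low} up to an absolute constant.
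\end{theorem}

\begin{proof}
We have $\E\|x_0\|^2=\rho_0$.
If $\rho\le1$, apply Theorem~\ref{thm:exp} and the triangle inequality in $L^2$.
If $\rho>1$, both claims follow because the loss is at most $2$.
\end{proof}

\section{Asymptotically minimax estimator}\label{sec:eff}

The ratio $\rho_0/\rho$ can be close to $2$, because the best weight for the direction $\gamma_j$ depends on $\lambda_j$.
We remove this loss by extrapolating in $\tau$, in the manner of Richardson extrapolation.
No minor eigenvalue or eigenvector has to be estimated.

Choose signs so that $\hat v_\tau'\hat v_0\ge0$.
For $m\ge1$ and $l=0,\dots,m$, define
\[
\tau_{ml}=\sqrt{\frac l{3m+l}},\qquad
\phi_{ml}=\prod_{\substack{0\le i\le m\\i\ne l}}\frac{3m/2+i}{i-l},\qquad
\bar v_m=\sum_{l=0}^m\phi_{ml}\frac{\hat v_{\tau_{ml}}+\hat v_{-\tau_{ml}}}2,
\]
and let $\bar v_0=\hat v_0$.
Write $\mathcal T(v;R)$ for the projection of $v$ on the ball of radius $R$ centered at the origin.
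The estimator is
\[
\tilde\gamma_1=\Pi\left(\hat v_0+\sum_{m=1}^{\lceil\log n\rceil}\mathcal T\Bigl(\bar v_m-\bar v_{m-1};\ 3(5/8)^{m-1}\|\hat v_{1/2}-\hat v_0\|\Bigr)\right).
\]

We first study the linear terms.
Define $\bar x_m$ from the $x_\tau$ in the same way as $\bar v_m$ from the $\hat v_\tau$, and put
\[
x^*=\sum_{j=2}^p\frac{g_{1j}\xi_{1j}+g_{2j}\xi_{2j}}{g_{1j}^2+g_{2j}^2}\,\gamma_j,\qquad
f=\sum_{j=2}^p\frac{g_{2j}\xi_{1j}-g_{1j}\xi_{2j}}{g_{1j}^2+g_{2j}^2}\,\gamma_j .
\]
These centered normal vectors are independent, and $\E\|x^*\|^2=\E\|f\|^2=\rho$.

\begin{lemma}\label{lem:ext}
For $m\ge1$, we have $\sum_l\phi_{ml}=1$, $\sum_l|\phi_{ml}|\le14^m$, and
\[
\|\bar x_m-x^*\|\le(5/8)^m\|f\|,\qquad\|\bar x_m-\bar x_{m-1}\|\le3(5/8)^{m-1}\|x_{1/2}-x_0\|.
\]
\end{lemma}

\begin{proof}
The $\phi_{ml}$ are the Lagrange weights for evaluation at $-1/2$ from the nodes $z_l=l/(3m)\in[0,1/3]$, so they sum to $1$.
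Also,
\[
\sum_l|\phi_{ml}|\le\sum_l\frac{(5m/2)^m}{l!(m-l)!}=\frac{(5m)^m}{m!}\le(5e)^m\le14^m.
\]
Fix $j$, let $t=(g_{1j}-g_{2j})/g_j\in(-1,1)$, and put $\kappa=1-t^2$.
Substitution in \eqref{lin} gives
\begin{equation}\label{mob}
\gamma_j'(x_\tau-x^*)=\frac{\tau-t}{1+\tau t}\,\gamma_j'f.
\end{equation}
Since $\tau_{ml}^2=z_l/(1+z_l)$, the average of this fraction over $\tau=\pm\tau_{ml}$ equals $-t(1+2z_l)/(1+\kappa z_l)$.
Hence
\[
\gamma_j'(\bar x_m-x^*)=-t\,\pi_m(-1/2)\,\gamma_j'f,
\]
where $\pi_m$ is the polynomial of degree at most $m$ that interpolates $(1+2z)/(1+\kappa z)$ at the nodes.
This also holds for $m=0$ with $\pi_0=1$.
The polynomial $(1+\kappa z)\pi_m(z)-(1+2z)$ is a constant multiple of $\prod_{l=0}^m(z-z_l)$.
Comparing its values at $-1/\kappa$ and $-1/2$, and using $z_0=0$, we find
\[
\pi_m(-1/2)=\prod_{l=1}^m\frac{1/2+z_l}{1/\kappa+z_l}\in[0,(5/8)^m].
\]
This proves the bound on $\|\bar x_m-x^*\|$ and shows that $\|\bar x_m-\bar x_{m-1}\|\le(5/8)^{m-1}\|f\|$.
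Finally, \eqref{mob} gives $\gamma_j'(x_{1/2}-x_0)=(1+t^2)(2+t)^{-1}\gamma_j'f$, so $\|f\|\le3\|x_{1/2}-x_0\|$.
\end{proof}

The next theorem, together with Theorem~\ref{thm:low}, establishes \eqref{main}.

\begin{theorem}\label{thm:eff}
For all parameter values,
\[
\MSE(\tilde\gamma_1)\le(1+C\eta^{1/64})\rho .
\]
Consequently, along every sequence of models with $\rho\to0$ and $n\to\infty$, the minimax risk over $\mathcal P$ is $(1+o(1))\rho$, and $\tilde\gamma_1$ attains it.
\end{theorem}

\begin{proof}
As the loss is at most $2$, we may assume $\rho\le1$.
Reversing the signs of all $\hat v_\tau$ does not affect the loss, so we may also assume $\hat v_0'\gamma_1\ge0$.

First, we compare the two sign conventions.
With the signs of Theorem~\ref{thm:exp}, if $\hat v_0$ and $\hat v_\tau$ both lie within distance $1/2$ of $\gamma_1$, then $\hat v_\tau'\hat v_0>0$ and the conventions agree.
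By that theorem, $\E\|x_\tau\|^4\le C\rho^2$, and Markov's inequality, this fails with probability at most $C\rho\eta^{1/4}$.
So, with the present signs as well,
\begin{equation}\label{al}
\|\hat v_\tau-\gamma_1-x_\tau\|_{L^2}\le C\sqrt\rho\,\eta^{1/8},
\end{equation}
where $\|\cdot\|_{L^2}=(\E\|\cdot\|^2)^{1/2}$.

Next, let $b_m$ be the $m$th summand in the definition of $\tilde\gamma_1$ minus $\bar x_m-\bar x_{m-1}$.
By Lemma~\ref{lem:ext},
\[
\bar x_m-\bar x_{m-1}=\mathcal T\bigl(\bar x_m-\bar x_{m-1};\ 3(5/8)^{m-1}\|x_{1/2}-x_0\|\bigr).
\]
The map $\mathcal T$ is $1$-Lipschitz in each argument.
Thus \eqref{al} and the properties of $\phi_{ml}$ give $\|b_m\|_{L^2}\le C14^m\eta^{1/8}\sqrt\rho$.
Bounding both projections by their radii gives $\|b_m\|_{L^2}\le C(5/8)^m\sqrt\rho$.
Take the geometric mean of these two bounds with exponents $1/8$ and $7/8$.
Since $14(5/8)^7<1$,
\[
\sum_m\|b_m\|_{L^2}\le C\eta^{1/64}\sqrt\rho .
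\]

Finally, the argument of $\Pi$ equals
\[
\gamma_1+x^*+(\hat v_0-\gamma_1-x_0)+(\bar x_{\lceil\log n\rceil}-x^*)+\sum_mb_m.
\]
Lemma~\ref{lem:ext} bounds the $L^2$ norm of the second bracket by $n^{-2/5}\sqrt\rho$.
Using \eqref{norm} and $\E\|x^*\|^4\le3\rho^2$, we obtain $\|\tilde\gamma_1-\gamma_1-x^*\|_{L^2}\le C\eta^{1/64}\sqrt\rho$.
The bound follows from $\E\|x^*\|^2=\rho$.
\end{proof}

\begin{remark}
Fix $p$, $q$, $\Sigma$, and $\alpha\ne0$, and let $X'X/n$ converge to a positive-definite matrix, so that $c/n\to c_\infty>0$.
Then
\[
n\rho\to\sum_{j=2}^p\frac{\lambda_j}{c_\infty+(\lambda_1-\lambda_j)^2/\lambda_1},
\]
whereas Corollary 3.3 of Tsukuda and Matsuura (2026) states that
\[
n\MSE(\hat\gamma_1(w))\to\sum_{j=2}^p\frac{\lambda_j\{w^2\lambda_1+(1-w)^2c_\infty\}}{\{w(\lambda_1-\lambda_j)+(1-w)c_\infty\}^2}.
\]
By the Cauchy--Schwarz inequality, each term of the first sum is at most the corresponding term of the second.
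Equality requires $w\lambda_1=(1-w)(\lambda_1-\lambda_j)$.
So if $\lambda_2>\lambda_p$, the estimator $\tilde\gamma_1$ is asymptotically strictly better than the estimator with the best fixed weight.
\end{remark}

\begin{remark}
Three weights already come close to the optimum.
The estimator
\[
\Pi(\bar v_1)=\Pi\bigl(\tfrac52\hat v_0-\tfrac34\hat v_{1/2}-\tfrac34\hat v_{-1/2}\bigr)
\]
has mean squared error at most $(1.07+C\eta^{1/8})\rho$.
This follows from \eqref{al}, \eqref{norm}, the independence of $x^*$ and $f$, and
$\{t\pi_1(-1/2)\}^2=25t^2(1-t^2)^2/\{4(4-t^2)^2\}<0.07$.
The maximum over $|t|\le1$ is attained at $t^2=(11-\sqrt{105})/2$.
\end{remark}

\section{Consistency under weak identifiability regimes}\label{sec:weak}

Since the loss of a unit vector is bounded, consistency up to sign is equivalent to convergence of the mean squared error to $0$.
Along a sequence of models, we say that $\gamma_1$ is \emph{consistently estimable} if some estimator satisfies $\sup_{\mathcal P}\MSE\to0$.
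Theorems~\ref{thm:low}, \ref{thm:w}, and~\ref{thm:eff} immediately give the following criterion.

\begin{corollary}\label{cor}
Along any sequence of models \eqref{model}, $\gamma_1$ is consistently estimable if and only if $\rho\to0$.
In that case, $\hat\gamma_1(\hat w_0)$ and $\tilde\gamma_1$ are consistent.
\end{corollary}

To evaluate $\rho$, note that $g_{1j}$ lies between the maximum and the sum of $c/\sqrt{s_1}$ and $(\lambda_1-\lambda_j)\sqrt{q/\lambda_1}$.
Hence $\rho$ is within a factor $2$ of
\begin{equation}\label{simple}
\sum_{j=2}^p\frac{\lambda_j}{c^2/(c+q\lambda_1)+(n-1)(\lambda_1-\lambda_j)^2/\lambda_1}.
\end{equation}

\begin{assumption}\label{a1}
As $n\to\infty$, $p$ and $q$ are fixed, $\tr\Sigma=\Theta(1)$, and $\lambda_1-\lambda_2\to0$.
\end{assumption}

\begin{theorem}
Under Assumption~\ref{a1}, $\gamma_1$ is consistently estimable if and only if
\[
\|X\alpha\|^2+n(\lambda_1-\lambda_2)^2\to\infty .
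\]
\end{theorem}

\begin{proof}
Both $\lambda_1$ and $\lambda_2$ are $\Theta(1)$, and the term $j=2$ is the largest in \eqref{simple}.
Thus $1/\rho=\Theta(c^2/(c+1)+n(\lambda_1-\lambda_2)^2)$, and Corollary~\ref{cor} applies.
\end{proof}

For fixed $\alpha$, this shows that the sufficient condition in Theorem 4.2 of Tsukuda and Matsuura (2024) is also necessary.
It covers $\alpha\to0$ as well, and the weight needed to reach the boundary is computed from the data.

\section{Consistency under large $p$, large $n$ regimes}\label{sec:large}

We take Assumption 2 of Tsukuda and Matsuura (2024) and also keep track of the size of $\lambda_1$.

\begin{assumption}\label{a2}
As $p\to\infty$ with $q$ fixed, $n$ and $c$ are $\Theta(p^\delta)$ for some $\delta>0$, and
\[
\tr\Sigma=\Theta(p),\qquad\lambda_1-\lambda_2=\Theta(p^\beta),\qquad\lambda_1=O(p^{\beta_1}),\qquad\max\{\beta,0\}\le\beta_1\le1.
\]
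\end{assumption}

Their Theorem 5.2 shows that $\hat\gamma_1(w^*)$ is consistent if $\delta>\min\{1,2-2\beta\}$.
The choice $\beta_1=1$, which is always allowed, recovers this condition in part (i) below.

\begin{theorem}\label{thm:large}
Under Assumption~\ref{a2}, the following hold.
\begin{itemize}
\item[(i)] If $\delta>\min\{1,1+\beta_1-2\beta\}$, then $\hat\gamma_1(\hat w_0)$ and $\tilde\gamma_1$ are consistent.
\item[(ii)] If $\beta_1=\beta<1$, then $\rho=\Theta(p^{1-\beta-\delta})$, and $\gamma_1$ is consistently estimable if and only if $\delta>1-\beta$.
\item[(iii)] If $0<\beta_1=\beta<1/2$ and $1-\beta<\delta<1$, then $\hat\gamma_1(\hat w_0)$ and $\tilde\gamma_1$ are consistent, whereas $\hat\gamma_1(w^*)'\gamma_1\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Keeping either term in the denominators of \eqref{simple} gives $\rho=O(p^{1-\delta}+p^{2-2\delta})$ and $\rho=O(p^{1+\beta_1-2\beta-\delta})$.
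This proves (i).

In case (ii), $\sum_{j\ge2}\lambda_j=\Theta(p)$, and all denominators in \eqref{simple} are $\Theta(p^{\delta+\beta})$, uniformly in $j$.
The claim follows from Corollary~\ref{cor}.

In case (iii), consistency follows from (i).
Moreover, $w^*\le dq/c+2bd/a=O(p^{\beta-\delta})=o(1)$, so
\[
\E[\gamma_1'S(w^*)\gamma_1]\le s_1+w^*s_2=O(p^\delta+p^{2\beta})=o(p).
\]
On the other hand, $\lambda_{\max}(S(w^*))\ge(1-w^*)\tr(S_R)/q$.
The variable $\tr S_R$ has mean $\Theta(p)$ and variance $2q\tr(\Sigma^2)+4\lambda_1c=o(p^2)$.
Therefore
\[
(\hat\gamma_1(w^*)'\gamma_1)^2\le\frac{\gamma_1'S(w^*)\gamma_1}{\lambda_{\max}(S(w^*))}\to0
\]
in probability.
\end{proof}

\begin{remark}
Part (iii) includes $(\beta,\delta)=(0.25,0.8)$, for which Tsukuda and Matsuura (2024) observed that $w^*$ performs poorly in simulations and suggested that their bound may not be sharp.
It also shows that the ratio $\min_wU(w)/\rho$ in \eqref{compare} can grow like a power of $p$.
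\end{remark}

\section{Concluding remarks}

For the model \eqref{model}, we showed that the minimax mean squared error for $\gamma_1$ is of order $\min\{1,\rho\}$ for every spectrum, signal strength, and dimension.
It equals $(1+o(1))\rho$ whenever $n\to\infty$ and consistent estimation is possible.
The weight $\hat w_0$ attains the order, with an asymptotic loss of at most a factor $2$, and $\tilde\gamma_1$ attains the exact constant.
The absolute constants in the remainder terms were not evaluated, and the exponents $1/8$ and $1/64$ were not optimized.
The explicit bound $U(w)$ therefore remains useful when a numerical guarantee for a fixed weight is wanted.
Normality is used in both the upper and the lower bounds, and other error distributions are left open.

\end{document}
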